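# On the Limits of Evidence-Based Recovery from Modeling Errors in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network with too few states or edges can sometimes answer a query exactly if its Conditional Probability Tables (CPTs) are allowed to vary with the evidence. Huang and Darwiche (2021) proved this for polytrees in which every node with merged states is an unobserved ancestor of the query node. We replace these assumptions by one graphical condition that applies to arbitrary DAGs, merged nodes and missing edges, and to joint queries. Under this condition, an explicit policy recovers the query for all parameter values. We then show that the condition is necessary for every policy that averages the rows of the true CPTs and reads evidence in a topological order, as a Testing Bayesian Network does. We also bound the error when the condition fails, and solve the condition in closed form for a class of networks that includes polytrees. Finally, we show that deciding recoverability is NP-complete, but fixed-parameter tractable in the number of evidence nodes.

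## 1. Introduction

Model-based supervised learning uses a structure, such as the graph of a Bayesian network (Pearl, 1988), to constrain a function from evidence to a posterior distribution. The constraint is useful only if the structure can still express the correct function. A modeler who overlooks an edge, or treats two states as one, imposes independencies that the true distribution may violate. The effect of merging states has been studied for inference (Chang & Fung, 1990; Wellman & Liu, 1994) and as a question of lumpability (Hoessly, 2024). The last work shows that merging can destroy the factorization already on a chain of three nodes.

One can ask for less than a correct factorization, since supervised learning needs only one query. One can also use CPTs that depend on the evidence, as in *Testing Bayesian Networks (TBNs)* (Choi et al., 2019; Shen et al., 2019). Huang and Darwiche (2021) combined these two ideas. Their main result, Theorem 3, shows that conditioning each CPT on suitable evidence preserves a query $Pr(Q|\mathbf e)$ after states are merged. It assumes that the network is a polytree and that the merged nodes are unobserved proper ancestors of $Q$. They treat missing edges that run parallel to a directed path by a reduction to merged states, and leave the weakening of their conditions to future work. To our knowledge, theirs is the strongest recovery theorem for this setting.

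We determine how far these conditions can be weakened. Our starting point is to visit the nodes in a topological order and track those whose values will be needed later. Recovery succeeds if each new node is separated from them by its parents and the earlier evidence, where a merged node cannot block a path. Our main result is that this condition is also necessary. When no ordering satisfies it, a single strictly positive network defeats every ordering and every way of averaging CPT rows based on earlier evidence. The condition admits loops through merged nodes, unbounded treewidth, and merged nodes that are observed, queried, or not ancestors of the query.

Several earlier ideas enter this treatment. Conditioning CPTs on selection evidence is due to Huang and Darwiche (2021). Evidence-dependent parameters were used to compensate for deleted edges in (Choi et al., 2005; Choi & Darwiche, 2006), and a sequential graphical criterion for the different problem of collapsibility appears in (Kim & Kim, 2006). Our error bound accumulates local errors in the manner of (Boyen & Koller, 1998). Copying values along paths is a standard device in completeness proofs; see, e.g., (Geiger & Pearl, 1990). Our hardness proof uses ordering constraints of the kind found in the polygraphs of (Papadimitriou, 1979).

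Section 2 defines recovery problems and policies, and Section 3 gives the main result. Section 4 specializes it to polytrees and a wider class, Section 5 treats the search for an ordering, and Section 6 draws consequences for TBNs. Section 7 concludes. The proofs follow the references.

## 2. Modeling Errors and Recovery Policies

All variables have finitely many states, and bold letters denote sets. A *path* has distinct nodes and may traverse edges in either direction. A node counts as its own ancestor.

An *abstraction* $\mathsf a$ partitions the elementary states of each node $X$ into *superstates*. We write $X^{\mathsf a}$ for the superstate taken by $X$.

**Definition 1.** *A 'recovery problem' consists of a true DAG $G$, a DAG $H$ obtained by deleting any edges from $G$, a set $\mathbf A$ of nodes whose states may be merged, and disjoint sets $\mathbf E$ and $\mathbf Q\neq\emptyset$ of evidence and query nodes. An 'instance' of the problem specifies state spaces, CPTs $\theta$ for $G$, and an abstraction that merges no states outside $\mathbf A$.*

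Nodes outside $\mathbf E$, including the query nodes, are *hidden*. An instance defines a distribution $Pr$, and the target is $Pr(\mathbf Q^{\mathsf a}|\mathbf E^{\mathsf a})$. This is the usual query when $\mathbf A$ avoids $\mathbf Q\cup\mathbf E$.

The symbols $x,\mathbf q,\mathbf e$ denote superstates. For a node $X$, we use $\mathbf p$ for superstates of its parents $\mathbf P_X$ in $H$, and $\mathbf w$ for elementary states of its parents in $G$. A *true row* $\theta(X^{\mathsf a}|\mathbf w)$ is a row of the true CPT with the entries of merged states added together.

A *policy* for an instance assigns to each evidence $\mathbf e$ a set of CPTs $\theta^{\mathbf e}(x|\mathbf p)$ for $H$, which induce a distribution $Pr^{\mathbf e}$. It *recovers the query* if, whenever $Pr(\mathbf e)>0$, we have $Pr^{\mathbf e}(\mathbf e)>0$ and $Pr^{\mathbf e}(\mathbf q|\mathbf e)=Pr(\mathbf q|\mathbf e)$ for all $\mathbf q$.

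An *ordering* $\pi$ always means a topological ordering of $G$. We write $\mathbf E_{<X}$ for the evidence nodes that precede $X$.

**Definition 2.** *A policy is 'averaging' if each row $\theta^{\mathbf e}(X^{\mathsf a}|\mathbf p)$ is a convex combination of the true rows $\theta(X^{\mathsf a}|\mathbf w)$ with $\mathbf w$ compatible with $\mathbf p$. It is 'sequential along $\pi$' if the CPT of each node $X$ depends on $\mathbf e$ only through $\mathbf e_{<X}$.*

The weights of an averaging policy may depend on the entire instance and need not be efficiently computable. The class contains the two policies of (Wellman & Liu, 1994), and the evidence-based and TBN policies of (Huang & Darwiche, 2021). It leaves the true rows of a node intact unless the node has a merged or missing parent. Without some such restriction, a leaf query node could store $Pr(Q^{\mathsf a}|\mathbf e)$ in all of its rows and ignore the rest of the model.

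Only part of $H$ affects the query, as in standard network pruning (Darwiche, 2009).

**Definition 3.** *The 'pruned graph' $K$ is obtained from $H$ by keeping the ancestors of $\mathbf Q\cup\mathbf E$, deleting all edges that leave evidence nodes, and keeping the connected components that contain a query node. A node is 'relevant' if it is in $K$, and 'active' if it is relevant or in $\mathbf E$.*

Let $\mathbf U_X$ be the parents of $X$ in $K$, with $\mathbf U_X=\emptyset$ for irrelevant $X$. For relevant $X$, these are its hidden parents in $H$. Every relevant node has a directed path in $K$, possibly of length zero, to $\mathbf Q\cup\mathbf E$.

## 3. Recovering from Modeling Errors in Arbitrary DAGs

We associate two sets with each active node. One holds the values that its CPT can consult, and the other holds the remaining values that must survive past it.

**Definition 4.** *Fix an ordering. The 'context' of an active node $X$ is $\mathbf C_X=\mathbf U_X\cup\mathbf E_{<X}$. Its 'frontier' $\mathbf F_X$ consists of the hidden nodes that precede $X$, are not in $\mathbf U_X$, and either belong to $\mathbf Q$ or have a child in $K$ that follows $X$.*

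**Definition 5.** *A 'leak' at an active node $X$ is a path in $G$ from $X$ to a node of $\mathbf F_X$ on which every collider is an ancestor of a node in $\mathbf C_X$ and no other interior node is in $\mathbf C_X\setminus\mathbf A$. An ordering without leaks is 'leak-free.'*

A leak is thus a d-connecting path, except that a node in $\mathbf A$ never blocks it. The policy we use is as follows.

**Definition 6.** *The 'prefix policy' along $\pi$ sets*
$$\theta^{\mathbf e}(x|\mathbf p)=Pr(x\mid\mathbf p,\mathbf e_{<X}).$$
*If the conditioning event is impossible, it uses any fixed true row compatible with $\mathbf p$.*

This policy is sequential. It is averaging because $Pr(x|\mathbf p,\mathbf e_{<X})=\sum_{\mathbf w}\theta(x|\mathbf w)Pr(\mathbf w|\mathbf p,\mathbf e_{<X})$. It also gives $Pr^{\mathbf e}(\mathbf e)>0$ whenever $Pr(\mathbf e)>0$, since all its factors are positive on any possible instantiation that extends $\mathbf e$.

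Our first result needs no assumption on the graphs. Under a sequential policy, a value $\mathbf c$ of $\mathbf C_X^{\mathsf a}$ determines the row used by a relevant node $X$. We denote this row by $\kappa_X(\cdot|\mathbf c)$, and use $I$ for conditional mutual information under $Pr$.

**Theorem 1.** *Consider any instance and any policy that is sequential along $\pi$ and has $Pr^{\mathbf e}(\mathbf e)>0$ whenever $Pr(\mathbf e)>0$. Then*
$$
\begin{aligned}
\sum_{\mathbf e}Pr(\mathbf e)\,KL\big(Pr(\mathbf Q^{\mathsf a}|\mathbf e)\,\|\,Pr^{\mathbf e}(\mathbf Q^{\mathsf a}|\mathbf e)\big)
\le{}&\sum_{X\text{ active}}I(X^{\mathsf a};\mathbf F_X^{\mathsf a}\mid\mathbf C_X^{\mathsf a})\\
&+\sum_{X\text{ relevant}}\sum_{\mathbf c}Pr(\mathbf c)\,KL\big(Pr(X^{\mathsf a}|\mathbf c)\,\|\,\kappa_X(\cdot|\mathbf c)\big).
\end{aligned}
$$
*The second sum is zero for the prefix policy.*

We can now state the main result.

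**Theorem 2.** *Consider any recovery problem.*

*(a) If $\pi$ is leak-free, the prefix policy along $\pi$ recovers the query in every instance.*

*(b) There is a single instance, with strictly positive CPTs, in which no averaging policy that is sequential along an ordering with a leak recovers the query.*

*Hence every instance admits recovery by some sequential averaging policy if and only if a leak-free ordering exists.*

In particular, tuning the ordering and the weights to each instance does not enlarge the class of problems for which recovery is guaranteed.

As a first example, let $G=H$ be the diamond with edges $R\to X$, $R\to Y$, $X\to Q$ and $Y\to Q$. Take $\mathbf A=\{R\}$ and no evidence. If $X$ precedes $Y$, then $Y\leftarrow R\to X$ is a leak, and the other ordering is symmetric. To see the failure, let $R$ be a fair bit whose states are merged, let $X=Y=R$, and let $Q=(X,Y)$.

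| $Q$ | 00 | 01 | 10 | 11 |
|---|---|---|---|---|
| true network | 1/2 | 0 | 0 | 1/2 |
| prefix policy | 1/4 | 1/4 | 1/4 | 1/4 |

The error is $\log 2=I(Y;X|R^{\mathsf a})$, so the bound of Theorem 1 is attained. If we add the edge $X\to Y$ to both graphs, every frontier becomes empty and recovery is exact, although the network has gained a loop.

For a larger example, take hidden nodes $S_1,\dots,S_n$, evidence nodes $E_1,\dots,E_n$ and query $S_n$. In $H$, let $S_t$ have parents $S_{t-k},\dots,S_{t-1}$ and let $E_t$ have parents $S_{t-k+1},\dots,S_t$, omitting indices below one. Every frontier is empty under the ordering $S_1,E_1,\dots,S_n,E_n$. Recovery is therefore exact for every set $\mathbf A$ and every $G\supseteq H$ consistent with this ordering. For $k=1$, $H$ is a hidden Markov model. For $2\le k<n$, it has loops and treewidth $k$.

## 4. Recovery in Polytrees and Beyond

A *bridge* is an edge that lies on no undirected cycle. When all edges leaving $\mathbf A$ are bridges, we can describe recoverability without reference to orderings. The rest of the network may contain any loops.

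Assume in this section that $H=G$ is connected, $\mathbf Q=\{Q\}$ and $\mathbf A\cap\mathbf E=\emptyset$. Other connected components, if present, do not affect the query and can be ordered first.

**Definition 7.** *A node $R\in\mathbf A\setminus\{Q\}$ is 'obstructing' if it is relevant and some path from $R$ to $Q$ begins with an edge directed into $R$.*

Deleting all bridges splits $G$ into *blocks*. These form a tree, which we root at the block of $Q$. The *gate* of the root block is $Q$. The gate of any other block is its endpoint of the bridge leading toward the root.

**Definition 8.** *A 'block ordering' is obtained by visiting the root block. To visit a block $B$, first visit the child blocks whose bridges point into $B$. Then list the nodes of $B$ topologically. Finally visit the other child blocks, leaving those attached to the gate of $B$ for last.*

**Theorem 3.** *Under the assumptions of this section, suppose every edge leaving a node of $\mathbf A$ is a bridge.*

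*(a) If no node is obstructing, every block ordering is leak-free.*

*(b) If some node is obstructing, there is an instance in which no averaging policy, sequential or not, recovers the query.*

Every edge of a polytree is a bridge, and an ancestor of $Q$ in a polytree is never obstructing. Theorems 2(a) and 3(a) therefore contain the recovery guarantee of (Huang & Darwiche, 2021).

The extension is strict even for polytrees. In $Q\to S\leftarrow R\to T$, let $S$ be a sensor for $Q$, let $R$ be a disturbance, and let $T$ be a sensor for the disturbance. Node $R$ is relevant and is not an ancestor of $Q$. It is not obstructing, so $Pr(Q|S,T)$ can be recovered however its states are merged. In contrast, $R$ is obstructing in $Q\to R\to S$.

## 5. Finding a Leak-Free Ordering

Recoverability quantifies over all state spaces and parameters, but Theorem 2 turns it into a finite search. We next give the complexity of this search.

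**Theorem 4.** *Consider recovery problems with $n$ nodes.*

*(a) One can test whether an ordering is leak-free in polynomial time. One can find a leak-free ordering, or show that none exists, in time $2^{|\mathbf E|}n^{O(1)}$.*

*(b) Deciding whether a leak-free ordering exists is NP-complete. This holds even if $H=G$, there is one query node, and all nodes of $\mathbf A$ are hidden roots that are parents of the query node.*

No search is needed when evidence nodes have no hidden parents in $G$. An ordering that lists the evidence first then lets every relevant node consult all of it. The proof of Theorem 2(b) uses sequentiality only at relevant nodes, so testing this one ordering decides recoverability over all averaging policies.

## 6. Recovery Using TBNs

Under the semantics of (Huang & Darwiche, 2021), a TBN visits its nodes in a topological order. A testing node chooses each row from a finite list, according to the interval that contains the posterior of the parent instantiation given the earlier evidence. A TBN whose order respects $G$ is therefore a sequential policy. If its rows are averages of true rows, Theorem 2(b) applies to it for any number of intervals and any form of test.

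In the positive direction, a TBN may have to use one row for several values of the earlier evidence. Huang and Darwiche call this a CPT collision. Our results do not remove collisions, but they bound their cost. Let $T_X$ be the index of the interval selected for the realized values of $\mathbf P_X^{\mathsf a}$ and $\mathbf E_{<X}^{\mathsf a}$, taken to be constant at a regular node. Following their TBN policy, use the rows $Pr(X^{\mathsf a}|\mathbf p,T_X)$. For a leak-free ordering, Theorem 1 and Lemma 1 below bound the conditional KL-divergence by
$$\sum_{X\text{ relevant}}I(X^{\mathsf a};\mathbf E_{<X}^{\mathsf a}\mid\mathbf P_X^{\mathsf a},T_X).$$
The error is thus at most the total information that the tests discard.

## 7. Conclusion

We characterized the modeling errors and queries for which a sequential averaging policy can guarantee exact recovery, and showed that the prefix policy succeeds in all such cases. The characterization is worst-case over state spaces and parameters, so particular instances may be recoverable despite a leak. It covers nonsequential averaging policies in the setting of Theorem 3 and when evidence has no hidden parents. A characterization for nonsequential policies on all DAGs remains open.

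# Supplementary Material

## A. Preliminaries

For a policy, define
$$M(\mathbf q,\mathbf e)=\sum\ \prod_{X\text{ relevant}}\theta^{\mathbf e}(x|\mathbf p),$$
where the sum is over the superstates of the relevant nodes outside $\mathbf Q\cup\mathbf E$. In computing $Pr^{\mathbf e}(\mathbf q,\mathbf e)$, the non-ancestors of $\mathbf Q\cup\mathbf E$ in $H$ sum to one. Once $\mathbf e$ is fixed, the remaining sum factors over the connected components formed in Definition 3. Hence $Pr^{\mathbf e}(\mathbf q,\mathbf e)$ is $M(\mathbf q,\mathbf e)$ times a factor that does not depend on $\mathbf q$. Recovery therefore implies
$$M(\mathbf q,\mathbf e)\,Pr(\mathbf q',\mathbf e)=M(\mathbf q',\mathbf e)\,Pr(\mathbf q,\mathbf e)\qquad\text{for all }\mathbf q,\mathbf q',\mathbf e.\tag{1}$$
Both sides are zero when $Pr(\mathbf e)=0$.

We use the soundness and completeness of d-separation (Pearl, 1988; Meek, 1995). For three disjoint sets of nodes in a DAG, the first two are d-separated by the third if and only if they are conditionally independent given the third in every finite-state Bayesian network over that DAG.

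**Lemma 1.** *There is no leak at an active node $X$ if and only if $X^{\mathsf a}\perp\mathbf F_X^{\mathsf a}\mid\mathbf C_X^{\mathsf a}$ in every instance.*

*Proof.* Form $G^+$ from $G$ by giving each $Y\in\mathbf A$ a new leaf child $Y^+$. Put $Y^+=Y$ for $Y\notin\mathbf A$. A new leaf can occur on a path only as an endpoint, so paths from $X^+$ to $\mathbf F_X^+$ correspond to paths in $G$ from $X$ to $\mathbf F_X$. A node of $G$ is an ancestor of $\mathbf C_X^+$ exactly when it is an ancestor of $\mathbf C_X$. It belongs to $\mathbf C_X^+$ exactly when it is in $\mathbf C_X\setminus\mathbf A$. So there is no leak at $X$ exactly when $\mathbf C_X^+$ d-separates $X^+$ from $\mathbf F_X^+$.

Each instance gives a network over $G^+$ with $Y^+=Y^{\mathsf a}$. Conversely, a network over $G^+$ gives an instance: fuse each $Y\in\mathbf A$ with $Y^+$, and merge the fused states that agree on $Y^+$. The claim follows from soundness and completeness. ∎

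**Lemma 2.** *Suppose $H=G$ and $\mathbf A\cap\mathbf E=\emptyset$. Then a leak at $X$ lies in $K$, all its other nodes precede $X$, and its first edge is $W\to X$ for some $W\in\mathbf U_X\cap\mathbf A$.*

*Proof.* Every node on a path is an ancestor of an endpoint or of a collider. On a leak, it is therefore an ancestor of $\{X\}\cup\mathbf F_X\cup\mathbf C_X$. So it is an ancestor of $\mathbf Q\cup\mathbf E$, and it precedes $X$ unless it equals $X$. In particular, the first edge has the form $W\to X$.

No edge of the leak leaves an evidence node, since that node would be an interior non-collider in $\mathbf C_X\setminus\mathbf A$. The leak ends at a relevant node, so it lies in $K$. Thus $W\in\mathbf U_X$, and $W$ is not the endpoint in $\mathbf F_X$. As an interior non-collider in $\mathbf C_X$, it must belong to $\mathbf A$. ∎

A *$\pi$-product* is a distribution on the superstates of the active nodes of the form
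$$\widetilde P=\prod_{X\text{ active}}\kappa_X(x|\mathbf c_X),$$
where each $\kappa_X$ is a conditional distribution. Under $\widetilde P$, each active node is independent of its other active predecessors given its context.

## B. Proof of Theorem 1

Let $\widetilde P$ be the $\pi$-product that uses the policy's rows at relevant nodes and $Pr(x|\mathbf e_{<X})$ at irrelevant evidence nodes. If $Pr(\mathbf e)>0$, then $\widetilde P(\mathbf q,\mathbf e)$ is $M(\mathbf q,\mathbf e)$ times a positive factor independent of $\mathbf q$. Hence $\widetilde P(\mathbf q|\mathbf e)=Pr^{\mathbf e}(\mathbf q|\mathbf e)$.

List the active nodes as $X_1,\dots,X_r$ according to $\pi$. Let $\mathbf S_i$ contain those among $X_1,\dots,X_i$ that are in $\mathbf Q\cup\mathbf E$ or have a child in $K$ after $X_i$. Then
$$\mathbf S_0=\emptyset,\qquad \mathbf S_r=\mathbf Q\cup\mathbf E,\qquad \mathbf S_{i-1}=\mathbf C_{X_i}\cup\mathbf F_{X_i},\qquad \mathbf S_i\subseteq\mathbf S_{i-1}\cup\{X_i\}.$$
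Let $D_i=KL(Pr(\mathbf S_i^{\mathsf a})\,\|\,\widetilde P(\mathbf S_i^{\mathsf a}))$, and write $X=X_i$. Marginalization does not increase KL-divergence, so the chain rule gives
$$
\begin{aligned}
D_i&\le D_{i-1}+\mathbb E_{Pr}\log\frac{Pr(X^{\mathsf a}|\mathbf C_X^{\mathsf a},\mathbf F_X^{\mathsf a})}{\kappa_X(X^{\mathsf a}|\mathbf C_X^{\mathsf a})}\\
&=D_{i-1}+I(X^{\mathsf a};\mathbf F_X^{\mathsf a}|\mathbf C_X^{\mathsf a})+\mathbb E_{Pr}\log\frac{Pr(X^{\mathsf a}|\mathbf C_X^{\mathsf a})}{\kappa_X(X^{\mathsf a}|\mathbf C_X^{\mathsf a})}.
\end{aligned}
$$
The last term is zero for irrelevant $X$. Summing over $i$ bounds $D_r$ by the right side of the theorem. By the chain rule, the left side is at most $D_r$.

Finally, $\mathbf P_X\cup\mathbf E_{<X}=\mathbf C_X$ for relevant $X$. The prefix policy therefore has $\kappa_X(x|\mathbf c)=Pr(x|\mathbf c)$ whenever $Pr(\mathbf c)>0$. ∎

## C. Proof of Theorem 2

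Part (a) follows from Theorem 1 and Lemma 1.

For part (b), we first show that a leak prevents recovery of the joint distribution of query and evidence. This does not suffice, since an error in the joint distribution can cancel upon conditioning. We then add a reference state whose weight no averaging policy can change, which rules out such cancellation.

### C.1. A leak prevents joint recovery

Call a $\pi$-product *averaged* if, for every relevant $X$, each $\kappa_X(\cdot|\mathbf c)$ is a convex combination of true rows compatible with the values that $\mathbf c$ gives to $\mathbf U_X$. No restriction is placed on irrelevant evidence nodes.

To make a node $X$ *record* is to append a copy of $\mathbf U_X^{\mathsf a}$ to both its state and its superstate, with the existing CPTs of its children ignoring the copy. This yields another instance of the same problem and preserves the distribution of the original variables. The copy is correct with probability one under the true distribution. The same holds under any averaged product, because all rows in an average agree on the copy.

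**Lemma 3.** *If $\pi$ has a leak, there is an instance in which no averaged $\pi$-product satisfies $\widetilde P(\mathbf q,\mathbf e)=Pr(\mathbf q,\mathbf e)$ for all $\mathbf q,\mathbf e$.*

*Proof.* Let the leak be at $X$. By Lemma 1, choose an instance in which $X^{\mathsf a}$ and $\mathbf F_X^{\mathsf a}$ are dependent given $\mathbf C_X^{\mathsf a}$. Make $X$ and every later relevant node record, in the order $\pi$. The dependence persists, since $\mathbf F_X$ and $\mathbf C_X$ are unchanged.

Each node of $\mathbf F_X\cup\{X\}$ either belongs to $\mathbf Q\cup\mathbf E$ or has a directed path in $K$ to that set whose other nodes all follow $X$. Its superstate is copied along this path. Moreover, $X^{\mathsf a}$ contains $\mathbf U_X^{\mathsf a}$, and $\mathbf E_{<X}\subseteq\mathbf E$. So one fixed function of $(\mathbf Q^{\mathsf a},\mathbf E^{\mathsf a})$ equals $(X^{\mathsf a},\mathbf F_X^{\mathsf a},\mathbf C_X^{\mathsf a})$ with probability one, under both $Pr$ and any averaged product $\widetilde P$.

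If the two distributions agreed on $(\mathbf Q^{\mathsf a},\mathbf E^{\mathsf a})$, they would agree on this triple. This is impossible, because $X^{\mathsf a}\perp\mathbf F_X^{\mathsf a}\mid\mathbf C_X^{\mathsf a}$ holds under $\widetilde P$ and fails under $Pr$. ∎

### C.2. The combined instance

Let $\pi_1,\dots,\pi_m$ be the orderings with leaks. We may assume $m\ge1$. For each $j$, take the instance of Lemma 3, with CPTs $\theta_j$, distribution $Pr_j$ and state spaces $\Omega_j(X)$. Make these spaces disjoint, choose a default state in each, and put $\Omega(X)=\bigcup_j\Omega_j(X)$. We build a new instance with the following states.

* A relevant node has states $\Omega(X)\cup\{0,\bot\}$. Each $\Omega_j(X)$ keeps its abstraction, and $0$ and $\bot$ are not merged. States in $\Omega_j(X)$ have *mode* $j$, and the states $0$ and $\bot$ have modes $0$ and $\bot$. The map $\rho_j$ fixes the states in $\Omega_j(X)$ and sends all others to its default.
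* An irrelevant node has states $\prod_j\Omega_j(X)$, abstracted coordinatewise. The map $\rho_j$ extracts coordinate $j$.

We apply $\rho_j$ to a parent instantiation $\mathbf w$ node by node. Given $\mathbf w$, an irrelevant node draws its coordinates independently, using $\theta_j(\cdot|\rho_j(\mathbf w))$ for coordinate $j$.

A relevant node $X$ first determines a value $\mu$. If $\mathbf U_X=\emptyset$, then $\mu$ is uniform on $\{0,\dots,m\}$. Such a node is hidden, since a relevant evidence node has a parent in $K$. Otherwise, $\mu$ is the common mode of the nodes in $\mathbf U_X$, or $\bot$ if their modes differ. The node then acts as follows.

* If $\mu=j\ge1$, it draws its state from $\theta_j(\cdot|\rho_j(\mathbf w))$.
* If $\mu=\bot$, it takes state $\bot$.
* If $\mu=0$, it takes state $0$ when hidden, and a uniform state in $\Omega(X)$ when it is an evidence node.

We need the following *agreement property*. Suppose all query nodes have the same mode $j\in\{0,\dots,m\}$ and no relevant evidence node has state $\bot$. Then all relevant hidden nodes have mode $j$ in every nonzero term of $Pr(\mathbf q,\mathbf e)$.

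To see this, note that state $\bot$ propagates along directed paths of $K$ and would reach $\mathbf Q\cup\mathbf E$. So it does not occur. The parents in $K$ of each node therefore share a mode, which the node inherits if it is hidden. Each component of $K$ is connected and contains a query node, which proves the property. It also holds for the terms of $M(\mathbf q,\mathbf e)$ under an averaging policy. Indeed, superstates determine modes, and averaging preserves any zero shared by all the rows involved.

### C.3. The combined instance cannot be recovered

Suppose an averaging policy for the combined instance is sequential along $\pi_j$ and satisfies (1). We will construct an averaged product that contradicts Lemma 3.

Consider configurations in which each relevant node has state $0$ or a state in $\Omega_j(X)$. For $k\ne j$, the map $\rho_k$ sends all these states to defaults. The factors for the $k$-th coordinates of the irrelevant nodes then form a fixed distribution, and no other factor depends on these coordinates. For all $k\ne j$, fix superstates for the $k$-th coordinates of the irrelevant evidence nodes that are possible under this distribution. Let $\delta>0$ be the product of their probabilities.

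These fixed values extend any evidence $\mathbf e$ of instance $j$ to evidence $\mathbf e^*$ of the combined instance. Note that $\mathbf e_{<X}$ determines $\mathbf e^*_{<X}$.

For a relevant node $X$ and a context $\mathbf c$ of instance $j$, take the row that the policy uses at the extended context. Restrict it to the superstates of mode $j$, and multiply it by $m+1$ if $\mathbf U_X=\emptyset$. Call the result $\kappa_X(\cdot|\mathbf c)$. It is well defined because the policy is sequential. By construction, it is a convex combination of true rows of instance $j$ compatible with the values of $\mathbf U_X$ in $\mathbf c$. Let $M_j$ be the sum of products of Section A formed from these rows.

Let $\alpha=(m+1)^{-s}$, where $s$ is the number of roots of $K$. Let $\gamma(\mathbf e)>0$ be the product, over relevant evidence nodes $X$, of the fraction of $\Omega(X)$ that lies in the observed superstate $e_X$. Let $\mathbf 0$ set all query nodes to $0$. For all $\mathbf q,\mathbf e$ of instance $j$, the agreement property gives
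$$M(\mathbf q,\mathbf e^*)=\alpha M_j(\mathbf q,\mathbf e),\qquad M(\mathbf 0,\mathbf e^*)=\alpha\gamma(\mathbf e),\qquad Pr(\mathbf q,\mathbf e^*)=\alpha\delta\,Pr_j(\mathbf q,\mathbf e).\tag{2}$$

It remains to compute $Pr(\mathbf 0,\mathbf e^*)$. Let $N$ be the distribution obtained from instance $j$ by replacing each relevant hidden node by its default and each relevant evidence node by a uniform root. The agreement property gives
$$Pr(\mathbf 0,\mathbf e^*)=\alpha\delta\,N(\mathbf e)\prod_{X\in\mathbf E\cap K}\frac{|\Omega_j(X)|}{|\Omega(X)|}.$$
Expand $N(\mathbf e)$ by the chain rule along $\pi_j$. A relevant evidence node is a root under $N$, so it is independent of its predecessors and contributes $|e_X|/|\Omega_j(X)|$. Therefore
$$Pr(\mathbf 0,\mathbf e^*)=\alpha\delta\gamma(\mathbf e)\prod_{X\in\mathbf E\setminus K}N(e_X|\mathbf e_{<X}),\tag{3}$$
where distributions conditioned on impossible events are chosen arbitrarily.

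Substitute (2) and (3) into (1) with $\mathbf q'=\mathbf 0$, and cancel $\alpha^2\delta\gamma(\mathbf e)$. This gives
$$M_j(\mathbf q,\mathbf e)\prod_{X\in\mathbf E\setminus K}N(e_X|\mathbf e_{<X})=Pr_j(\mathbf q,\mathbf e)\qquad\text{for all }\mathbf q,\mathbf e.$$
The left side is the marginal of an averaged $\pi_j$-product for instance $j$, which contradicts Lemma 3.

Finally, we make the CPTs positive. Fix the state spaces and abstraction of the combined instance. For each $\pi_j$, a sequential averaging policy is specified by weights in a finite product of simplices, and (1) is polynomial in these weights and the true CPTs. The CPTs for which (1) has a solution for some $j$ form a finite union of projections of compact sets, hence a closed set. The CPTs constructed above lie outside this set. So do their mixtures with uniform CPTs, for a sufficiently small positive weight on the latter. These mixtures are strictly positive. ∎

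## D. Proof of Theorem 3

If a path from $R\in\mathbf A$ to $Q$ begins with an edge leaving $R$, that edge is a bridge separating $R$ from $Q$. Every path from $R$ to $Q$ then begins with it. We use this observation in both parts.

**(a)** A block ordering is topological, and each subtree of blocks occupies an interval of it. Suppose there is a leak from $X$ to $Y\in\mathbf F_X$. By Lemma 2, it begins with $W\to X$ for a relevant $W\in\mathbf A$, and $Y\ne W$. Let $B$ be the block of $W$, and let $\mathbf T$ be the nodes in the subtree rooted at $B$.

If $W=Q$, then $W$ is the gate of $B$ and $\mathbf T$ contains all nodes. Otherwise, $W$ is not obstructing, so its paths to $Q$ begin with a bridge $W\to Z$. Again $W$ is the gate of $B$. This bridge is the only edge between $\mathbf T$ and the other nodes, and all of $\mathbf T$ precedes $Z$.

The child $X$ of $W$ is either $Z$ or a member of $\mathbf T$. The rest of the leak precedes $X$, so it avoids $Z$ and stays in $\mathbf T$. Thus $Y\in\mathbf T\setminus\{W\}$, which implies $Y\ne Q$. Being in the frontier, $Y$ has a child $Y'$ that follows $X$. This child is in $\mathbf T$ because $Y\ne W$. Hence $X\ne Z$.

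It follows that $W\to X$ is a bridge from $B$ to a child subtree $\mathbf T_X$. The leak cannot reenter $\mathbf T_X$, so $Y$ precedes that entire subtree. Node $Y'$ lies in $\mathbf T_X$ or in a later child subtree of $B$. By Definition 8, each of these subtrees is attached to the rest of the graph only at $W$. The edge $Y\to Y'$ then forces $Y=W$, a contradiction.

**(b)** Let $R$ be obstructing, and let $\mathbf D$ be the nodes separated from $R$ by the bridges that leave $R$. Then $Q\notin\mathbf D$. A directed path in $K$ from $R$ to $\mathbf Q\cup\mathbf E$ therefore ends at an evidence node $E_0\in\mathbf D$.

Give each irrelevant node one state. Each relevant node computes a value in $\{0,1,\bot\}$. This is a fair bit at a root of $K$. Elsewhere it is the common state of the node's parents in $K$, or $\bot$ if they differ. Hidden nodes and $E_0$ take this value as their state. The other relevant evidence nodes report only whether the value is $\bot$. Merge states $0$ and $1$ of $R$, and merge nothing else.

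Let $\mathbf e$ state that $E_0=1$ and that no evidence node reports $\bot$. Then $Pr(\mathbf e)>0$. As in Section C.2, $\mathbf e$ forces all values in the connected graph $K$ to agree, so $Pr(Q=1|\mathbf e)=1$.

Nodes outside $\mathbf D$ have no merged or missing parent, so any averaging policy keeps their true rows. Exchange $0$ and $1$ at all relevant hidden nodes outside $\mathbf D$. This fixes $R^{\mathsf a}$ and preserves each factor outside $\mathbf D$. It also preserves each factor in $\mathbf D$, since the only outside variable these involve is $R^{\mathsf a}$. Hence $Pr^{\mathbf e}(Q=0,\mathbf e)=Pr^{\mathbf e}(Q=1,\mathbf e)$, and recovery fails. ∎

## E. Proof of Theorem 4

We first show that hidden nodes can always be postponed.

**Lemma 4.** *In a leak-free ordering, suppose a hidden node $X$ immediately precedes a node $Z$ that is not its child in $G$. Exchanging $X$ and $Z$ gives a leak-free ordering.*

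*Proof.* Only the contexts and frontiers of $X$ and $Z$ can change, and nothing changes if either node is inactive. Assume both are active. Put $\mathbf D=\mathbf E_{<X}$. Let $\mathbf F$ be the hidden nodes before $X$ that are query nodes or have a child in $K$ after $Z$. We omit the superscript $\mathsf a$ and allow sets in an independence statement to overlap its conditioning set.

By Lemma 1, every instance satisfies
$$X\perp(\mathbf F,\mathbf U_Z)\mid\mathbf U_X,\mathbf D\qquad\text{and}\qquad Z\perp(\mathbf F,X)\mid\mathbf U_Z,\mathbf D.\tag{4}$$
Applying the second statement after making $X$ record shows that every instance satisfies
$$Z\perp(\mathbf F,X,\mathbf U_X)\mid\mathbf U_Z,\mathbf D.$$
In particular, $Z\perp(\mathbf F,\mathbf U_X)\mid\mathbf U_Z,\mathbf D$, which is the statement required at $Z$ after the exchange.

Weak union also gives $X\perp Z\mid\mathbf F,\mathbf U_Z,\mathbf U_X,\mathbf D$. Contraction with the first statement of (4) then gives $X\perp(\mathbf F,Z)\mid\mathbf U_X,\mathbf D$. This is the statement required at $X$ if $Z$ is hidden. If $Z$ is an evidence node, the required statement is $X\perp\mathbf F\mid\mathbf U_X,\mathbf D,Z$, which follows by weak union. Lemma 1 completes the proof. ∎

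**(a)** By the proof of Lemma 1, testing for a leak at a node is one d-separation test in $G^+$. This takes polynomial time and depends only on the node and its set of predecessors.

Suppose a leak-free ordering $\pi$ lists the evidence nodes as $E_1,\dots,E_m$. Form an ordering $\sigma$ in batches. Batch $i$ contains the ancestors of $E_i$ in $G$ that have not yet been listed, and a last batch contains all remaining nodes. Within each batch, follow one fixed topological ordering of $G$.

Every node that precedes $E_i$ in $\sigma$ is an ancestor of one of $E_1,\dots,E_i$, so it also precedes $E_i$ in $\pi$. We can therefore turn $\pi$ into $\sigma$ by exchanging adjacent inverted pairs, and each exchange postpones a hidden node past a node that is not its child. By Lemma 4, $\sigma$ is leak-free.

It suffices to search over orderings of this form. The tests for batch $i$ depend only on the set $\{E_1,\dots,E_{i-1}\}$ and on $E_i$. Form a directed graph on the subsets of $\mathbf E$, with an edge from $\mathbf S$ to $\mathbf S\cup\{E\}$ when $\mathbf S$ contains all proper evidence ancestors of $E\notin\mathbf S$ and the corresponding batch has no leak. A leak-free ordering exists exactly when $\mathbf E$ is reachable from $\emptyset$ and the last batch has no leak. The search takes time $2^{|\mathbf E|}n^{O(1)}$.

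**(b)** Membership in NP follows from (a). We reduce from 3-SAT, indexing the literals of each clause modulo 3.

Create the query node $Q$, an evidence node $Z$, an evidence node $V_v$ for each Boolean variable $v$, and evidence nodes $W_{k,0},W_{k,1},W_{k,2}$ for each clause $k$. For literal $i$ of clause $k$, let $(S,T)=(V_v,Z)$ if the literal is $v$, and $(S,T)=(Z,V_v)$ if it is $\neg v$. For this occurrence, create a gadget with hidden nodes $R,Y$, evidence nodes $I,J,L$, and edges
$$R\to Q,\quad R\to Y,\quad R\to L,\quad Y\to I,\quad Y\to J,$$
$$W_{k,i}\to L,\quad I\to W_{k,i+1},\quad S\to J,\quad L\to T.$$
Let $\mathbf A$ consist of the nodes $R$, and let $H=G$. The graph is acyclic, as seen by listing the node types in the order $R,Y,I,W,L,V,Z,J,Q$. The pruned graph consists of the edges on the first line.

Suppose an ordering is leak-free, and write $<$ for precedence. In no gadget can we have $Y<L<J$, since $L\leftarrow R\to Y$ would be a leak. If $L<Y$, then $W_{k,i}<L<I<W_{k,i+1}$. This cannot hold for all three literals of a clause. Some gadget of each clause therefore has $J<L$, which gives $S<T$. Setting $v$ true exactly when $V_v<Z$ satisfies every clause.

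Conversely, take a satisfying assignment and choose a true literal $i$ in each clause $k$. List the nodes $W$ first, using the order $W_{k,i+1},W_{k,i+2},W_{k,i}$ within clause $k$. Then list the nodes $V_v$ of true variables, then $Z$, then those of false variables. Insert the other nodes as follows.

* For a chosen occurrence, put $I$ at the start, and put $J$ followed by $L$ just before $T$.
* For any other occurrence $(k,i')$, put $L$ followed by $I$ just after $W_{k,i'}$, and put $J$ at the end.
* Put each $Y$ just before its $I$. Finally, put all nodes $R$ first and $Q$ last.

Chosen occurrences have $S<T$, and the others have $W_{k,i'}<W_{k,i'+1}$, so this ordering is topological. In each gadget, $L$ either precedes $Y$ or follows both children of $Y$. Hence $Y\notin\mathbf F_L$.

There is no leak at $Q$, whose frontier is empty. By Lemma 2, any other leak lies in $K$, avoids $Q$, and begins with an edge from some $R$. It therefore stays in one gadget and starts at $Y$ or $L$. From $Y$ it can only continue through $R$ to $L$, and neither is in $\mathbf F_Y$. From $L$ its only possible endpoint is $Y$, which is not in $\mathbf F_L$. The ordering is leak-free. ∎
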